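# A SHORT PROOF OF THE AHLSWEDE–BURNASHEV THEOREM ON ESTIMATION WITH SIDE INFORMATION FROM A FINITE SOURCE

Claude

*Autonomous unpublished manuscript*

A helper observes $n$ i.i.d. letters from a finite alphabet and describes them at rate $R>0$ to a statistician, who holds correlated observations in an arbitrary space and estimates a real parameter. Ahlswede and Burnashev (1990) proved, under regularity conditions, that on a compact parameter interval the maximal mean square error can be made asymptotically as small as $1/(nJ(R))$, where $J$ is a multi-letter Fisher information. We give a short elementary proof. Of their conditions it needs only identifiability and continuous differentiability in quadratic mean. In the same setting we prove the matching lower bound. An example with an infinite alphabet and an unbounded parameter interval shows that the lower bound for biased estimators is false in the generality originally stated.

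*Key words and phrases.* Side information, minimax estimation, Fisher information, covering lemma, Cramér–Rao-type inequality.

**1. Introduction.** When part of a sample must be compressed before it reaches the statistician, the code and the estimator have to be designed together. Ahlswede and Burnashev (1990), hereafter AB, introduced a function $J(R)$ to measure what can then be attained. Their main result (AB, Theorem 5) is that, for a finite source alphabet and under regularity conditions, the error $1/(nJ(R))$ is asymptotically achievable, uniformly on a compact parameter interval.

Their proof has three stages. A code is built by the method of Ahlswede and Körner (1975), and its Fisher information is bounded by comparing type classes of different lengths. Several groups of regularity conditions are then transferred to the encoded data. Finally a theorem of Ibragimov and Khas'minskii (1975) on the uniform efficiency of maximum likelihood is applied.

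Our proof dispenses with these stages, because it never needs the Fisher information of the code. The helper sends a covering word $u^k$ and its joint type with the source word. Conditionally on the *source word*, any average $k^{-1}\sum g(u_t,Y_t)$ has independent terms, and the joint type tells the statistician its mean as a function of the parameter. He takes for $g$ a truncated score and inverts this function. The tools are Hoeffding's inequality, compactness and the mean value theorem.

The closest earlier work is that of Zhang and Berger (1988), who bound the variance of an estimator under an additivity condition, and of Han and Amari (1995, 1998), who analyze a likelihood equation for finite alphabets. The idea of supplementing a codeword by type information at zero rate belongs to that line of work. The use of a preliminary estimate goes back at least to Le Cam (1956). What we add is a way of combining these devices that gives the uniform result for an arbitrary observation space.

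We also treat the lower bound. AB state it for biased estimators, an arbitrary source alphabet and an arbitrary parameter interval (their Theorem 2). We show that this statement is false, and we prove the bound in the setting of their achievability theorem. Their inequality for unbiased estimators is not affected.

The paper is organized as follows. Section 2 contains the model and our two conditions, and Section 3 some facts about scores. The lower bound is proved in Section 4. Section 5 supplies two auxiliary results, from which achievability is derived in Section 6. These two sections do not depend on Section 4. The counterexample is in Section 7.

**2. The model and the regularity conditions.** Let $\Theta\subset\mathbb R$ be an open interval and $A\subset\Theta$ a compact interval of positive length. Under $P_\theta$ the pairs $(X_t,Y_t)$ are i.i.d. with density
$$w_\theta(x,y)=p(x)f(y|\theta,x).$$
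Here $f$ is a density with respect to a $\sigma$-finite measure $\nu$ on an arbitrary space $\mathcal Y$. Except in Section 7, $x$ ranges over a finite set $\mathcal X$ and $p(x)>0$. Logarithms are natural.

An encoding function $s_n$ of rate $R$ is a function of $X^n$ with at most $e^{nR}$ values. An estimator $\hat\theta$ is a function of $(s_n(X^n),Y^n)$. We study
$$e_n(R)=\inf_{s_n,\hat\theta}\ \sup_{\theta\in A}E_\theta(\hat\theta-\theta)^2. \tag{2.1}$$

Let $\mathcal M_n(R)$ consist of the finite-valued $U$ that are generated from $X^n$ by a channel not depending on $\theta$ and have mutual information $I(X^n\wedge U)\le nR$. Write $I(\theta;Y^n|U)$ for the Fisher information of $(U,Y^n)$, and put
$$J_n(R)=\sup_{U\in\mathcal M_n(R)}\ \inf_{\theta\in A}\frac1n I(\theta;Y^n|U),\qquad J(R)=\sup_nJ_n(R). \tag{2.2}$$
Independent encoding of two blocks shows that $nJ_n(R)$ is superadditive, so that also $J(R)=\lim J_n(R)$. In AB the infimum is taken over $\Theta$, which can only make $J$ smaller.

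A dot denotes the derivative in the parameter, and $\|\cdot\|$ the norm of $L^2(\mathcal X\times\mathcal Y)$. We read $0/0$ as $0$. Our conditions are:

(A1) $w_\theta(x,y)$ is absolutely continuous in $\theta\in A$, the derivative $\dot w_\theta$ exists a.e. for each $\theta\in A$, and $\zeta_\theta=\dot w_\theta/\sqrt{w_\theta}$ is a continuous function from $A$ to $L^2$.

(A2) Distinct points of $A$ give distinct distributions of $(X,Y)$.

Both are among the hypotheses of Theorem 5 of AB. Condition (A2) follows from their (I$_4$). Condition (A1) follows from their (II$_1$), (II$_2$) and the case of (IV\*) in which $r=1$ and $P$ is a point mass. (The integrand of (IV\*) is to be squared, as in their Example 6.)

**3. On scores and the J function.** Assume (A1). Since $w_\theta\ge0$, its derivative vanishes where $w_\theta=0$. Integrating the derivative of $\sqrt{w_\theta+c}$ and letting $c\downarrow0$ gives, by dominated convergence,
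$$\sqrt{w_b}-\sqrt{w_a}=\frac12\int_a^b\zeta_\theta\,d\theta . \tag{3.1}$$
Hence $\sqrt{w_\theta}$ is continuous in $L^2$, and $\dot w_\theta=\zeta_\theta\sqrt{w_\theta}$ is continuous in $L^1$. Expectations of bounded functions are therefore continuously differentiable, and may be differentiated under the integral sign. By the product rule, (A1) also holds for blocks of letters.

The score $\ell_\theta=\dot w_\theta/w_\theta$ satisfies $E_\theta[\ell_\theta|X]=0$. The density of $(U,Y^n)$ is a finite sum over $x^n$, and differentiating it gives
$$I(\theta;Y^n|U)=E_\theta\big(E_\theta[L_\theta|U,Y^n]\big)^2,\qquad L_\theta=\sum_{t=1}^n\ell_\theta(X_t,Y_t). \tag{3.2}$$
In particular $J(R)\le\max_A\|\zeta_\theta\|^2<\infty$.

Let $0<R<R'$. Erasing $U\in\mathcal M_n(R')$ independently with probability $1-R/R'$ produces a member of $\mathcal M_n(R)$ which retains at least the fraction $R/R'$ of the Fisher information. Thus
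$$J(R')\le (R'/R)\,J(R). \tag{3.3}$$

**4. The informational inequality on a compact interval.** Integration of the Cramér–Rao inequality [Hodges and Lehmann (1951); Čencov (1972)] shows that a good estimator forces large Fisher information *somewhere* in each interval of length $K/\sqrt n$. Definition (2.2) demands it *everywhere*. We bridge the difference by revealing a small random set of source letters. A similar perturbation is used, for another purpose, by Montanari (2008).

LEMMA 1. *Assume* (A1), *fix $0<\varepsilon<1$, and put $q=(1-\varepsilon)w_\theta+\varepsilon w_{\theta'}$. As $|\theta-\theta'|\to0$, uniformly in $A$,*
$$\|\dot w_{\theta'}/\sqrt q-\zeta_\theta\|\to0,\qquad \|\dot w_\theta/\sqrt q-\zeta_\theta\|\to0 .$$

PROOF. By compactness it suffices to let $\theta,\theta'$ tend to a point $\tau$. We have $\dot w_{\theta'}/\sqrt q=\zeta_{\theta'}\sqrt{w_{\theta'}/q}$. The second factor is bounded and tends to $1$ on $\{w_\tau>0\}$. The first tends in $L^2$ to $\zeta_\tau$, which vanishes off that set. So the product tends to $\zeta_\tau$ in $L^2$, as does $\zeta_\theta$. The same argument applies to $\dot w_\theta/\sqrt q$. □

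THEOREM 1. *If $\mathcal X$ is finite, $A$ is compact and* (A1) *holds, then for $R\ge0$,*
$$\liminf_{n\to\infty}\,ne_n(R)\ge 1/J(R).$$

PROOF. Fix $0<\varepsilon<1$ and $K>0$, and put $d=K/\sqrt n$. Let $(s_n,\hat\theta)$ have rate $R$ and maximal error $v_n/n<\infty$. Let $S$ contain each index $t\le n$ independently with probability $\varepsilon$, independently of the data. Writing $X_S=(X_t)_{t\in S}$, we have
$$U=(s_n(X^n),S,X_S)\in\mathcal M_n(R+\varepsilon\log|\mathcal X|). \tag{4.1}$$

Fix $\theta\in A$. For large $n$ we may suppose $\theta+d/\varepsilon\in A$, since otherwise we argue to the left of $\theta$. All $o$-terms below are uniform in $\theta$ and $h$. For $0\le h\le d$, let $E_h$ refer to the experiment in which $Y_t$ has parameter $\theta$ for $t\notin S$ and parameter $\theta+h/\varepsilon$ for $t\in S$. Its pairs $(X_t,Y_t)$ are i.i.d. with density
$$q_h=(1-\varepsilon)w_\theta+\varepsilon w_{\theta+h/\varepsilon},\qquad \dot q_h=\dot w_{\theta+h/\varepsilon}.$$
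Formula (3.1), its analogue for $q_h$, and Lemma 1 give $\|\sqrt{q_h}-\sqrt{w_{\theta+h}}\|=o(n^{-1/2})$. The variation distance of the $n$-fold products is at most $\sqrt n$ times this norm, and so is $o(1)$.

Let $T$ be the point of $[0,d]$ nearest to $\hat\theta-\theta$. Then $E_{\theta+h}(T-h)^2\le v_n/n$ in the original model, and $(T-h)^2\le K^2/n$. Consequently, for a positive $v=v_n+o(1)$,
$$E_h(T-h)^2\le v/n,\qquad 0\le h\le d. \tag{4.2}$$

The function $b(h)=E_hT$ has derivative $E_h[(T-h)\sum_t(\dot q_h/q_h)(X_t,Y_t)]$. Replacing $\dot q_h$ by $\dot w_\theta$ changes the sum by $n$ independent centered terms, each of variance $o(1)$ by Lemma 1. Moreover, $(1-\varepsilon)w_\theta/q_h$ is the conditional probability of $t\notin S$ given $(X^n,Y^n)$. Hence
$$b'(h)=\frac{E_h[(T-h)\Lambda]}{1-\varepsilon}+o(1)\sqrt v,\qquad \Lambda=\sum_{t\notin S}\ell_\theta(X_t,Y_t). \tag{4.3}$$

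Given $(S,X_S)$, the vector $Y_S$ is independent of $(X^n,Y_{S^c})$. The distribution of $(S,X^n,Y_{S^c})$ is the same as under $P_\theta$. Together with $E_\theta[\ell_\theta|X]=0$, these facts give
$$E_h[\Lambda|U,Y^n]=E_\theta[\Lambda|U,Y_{S^c}]=E_\theta[L_\theta|U,Y_{S^c}].$$
By (3.2) and Jensen's inequality, the second moment of this variable is at most $I(\theta;Y^n|U)$. As $T$ is a function of $(U,Y^n)$, the Cauchy–Schwarz inequality turns (4.3) into
$$b'(h)\le\sqrt v\left(\frac{\sqrt{I(\theta;Y^n|U)/n}}{1-\varepsilon}+o(1)\right).$$
On the other hand, $b(d)-b(0)\ge d-2\sqrt{v/n}$ by (4.2). Integrating over $[0,d]$, we obtain for *every* $\theta\in A$
$$\frac1{\sqrt v}\le\frac{\sqrt{I(\theta;Y^n|U)/n}}{1-\varepsilon}+\frac2K+o(1). \tag{4.4}$$

Take the infimum over $\theta$, and let $n\to\infty$, $K\to\infty$ and $\varepsilon\to0$, in this order. For $R>0$ the theorem follows from (4.1) and (3.3). For $R=0$ the function $s_n$ is constant, and we use instead $I(\theta;Y^n|U)/n=(1-\varepsilon)I(\theta;Y)+\varepsilon\|\zeta_\theta\|^2$. □

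**5. Encoding the side information and locating the parameter.** Both lemmas of this section are standard in kind; for the first compare Csiszár and Körner (1982). We use the inequality of Hoeffding (1963): the mean of $k$ i.i.d. variables with values in $[0,1]$ deviates from its expectation by more than $\beta$ with probability at most $2e^{-2k\beta^2}$.

The *joint type* of $(x^k,u^k)$ is the empirical distribution of the pairs $(x_t,u_t)$. Distances between distributions on a finite set are taken in the maximum norm.

LEMMA 2 (Covering). *Let $(X,U)$ be finite-valued, $I=I(X\wedge U)$ and $\delta>0$. For large $k$ there is a map $x^k\mapsto u^k(x^k)$ with at most $e^{k(I+\delta)}$ values such that the joint type of $(X^k,u^k(X^k))$ is within $\delta$ of $P_{XU}$, except with probability exponentially small in $k$.*

PROOF. Call $(x^k,u^k)$ good if its joint type is within $\delta$ of $P_{XU}$ and
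$$P^k_{U|X}(u^k|x^k)\le e^{k(I+\delta/3)}P_U^k(u^k).$$
Let $a(x^k)$ be the probability that $(x^k,U^k)$ is good when $U^k\sim P^k_{U|X}(\cdot|x^k)$. By Hoeffding's inequality, $1-Ea(X^k)$ is exponentially small.

Draw $\lceil e^{k(I+2\delta/3)}\rceil$ words independently from $P_U^k$. Each forms a good pair with $x^k$ with probability at least $a(x^k)e^{-k(I+\delta/3)}$. So the probability that none does is at most
$$\exp\big(-a(x^k)e^{k\delta/3}\big)\le1-a(x^k)+\exp(-e^{k\delta/3}),$$
by convexity. Average over $X^k$, fix a list of words that does at least as well as the average, and map $x^k$ to a good partner in the list whenever there is one. □

LEMMA 3 (Localization). *Assume* (A1) *and* (A2), *and let $\delta>0$. There are estimators $\tilde\theta(X^l,Y^l)\in A$ for which $\sup_{\theta\in A}P_\theta(|\tilde\theta-\theta|\ge\delta)$ is exponentially small in $l$.*

PROOF. For $\theta\ne\theta'$ some event $C\subset\mathcal X\times\mathcal Y$ has $P_\theta(C)\ne P_{\theta'}(C)$, and this persists near $(\theta,\theta')$. By compactness there are finitely many events $C_i$ and a $\beta>0$ such that
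$$\max_i|P_\theta(C_i)-P_{\theta'}(C_i)|>2\beta\quad\text{whenever }\theta,\theta'\in A,\ |\theta-\theta'|\ge\delta .$$
For each vector of observed frequencies of the $C_i$, let $\tilde\theta$ be a parameter whose probabilities are all within $\beta$ of them, if there is one. By Hoeffding's inequality the true $\theta$ qualifies, except with uniformly exponentially small probability. When it does, $|\tilde\theta-\theta|<\delta$. □

**6. Asymptotic achievability of the bound.** The next theorem contains Theorem 5 of AB.

THEOREM 2. *If $\mathcal X$ is finite, $A$ is compact and* (A1), (A2) *hold, then for $R>0$,*
$$\limsup_{n\to\infty}\,ne_n(R)\le1/J(R).$$

PROOF. We may assume $J(R)>0$. Fix $0<j<J(R)$ and $0<\varepsilon<1$. By (2.2) there are $m$ and $U\in\mathcal M_m(R)$ with $I(\theta;Y^m|U)>mj$ on $A$. Regarding blocks of length $m$ as letters multiplies $R$ and $j$ by $m$ and replaces $n$ by $\lfloor n/m\rfloor$. We may therefore take $m=1$:
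$$I(X\wedge U)\le R,\qquad I(\theta;Y|U)>j\quad\text{for }\theta\in A .$$

*A. Local statistics.* For $\tau\in A$ let $\psi(U,Y)=E_\tau[\ell_\tau|U,Y]$. Then $E_\tau\psi^2>j$ by (3.2). Put $g_\tau=\psi1_{\{|\psi|\le c\}}$, with $c$ so large that $\gamma=E_\tau g_\tau^2>j$. For a distribution $Q$ of pairs $(x,u)$ define
$$M_Q(\theta)=\sum_{x,u}Q(x,u)\int g_\tau(u,y)f(y|\theta,x)\,\nu(dy),$$
and define $V_Q(\theta)$ in the same way with $g_\tau^2$ in place of $g_\tau$. Since $g_\tau$ is bounded, $M'_Q(\theta)$ and $V_Q(\theta)$ are continuous in $(Q,\theta)$. At $(P_{XU},\tau)$ both equal $\gamma$, because
$$E_\tau[g_\tau\ell_\tau]=E_\tau[g_\tau\psi]=E_\tau g_\tau^2 .$$
As $\gamma<\gamma^2/j$, there is a $\delta_\tau>0$ such that, for all $Q$ within $\delta_\tau$ of $P_{XU}$ and with $B_\tau=A\cap[\tau-2\delta_\tau,\tau+2\delta_\tau]$,
$$\min_{B_\tau}M_Q'>0,\qquad \max_{B_\tau}V_Q\le\frac1j\Big(\min_{B_\tau}M'_Q\Big)^2. \tag{6.1}$$
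Cover $A$ by finitely many intervals $(\tau-\delta_\tau,\tau+\delta_\tau)$. Let $\delta>0$ be smaller than these $\delta_\tau$ and smaller than $\varepsilon R$.

*B. The encoding function.* Put $k=\lfloor(1-\varepsilon)n\rfloor$ and $l=\lceil\sqrt n\,\rceil$. The helper sends the word $u^k=u^k(X^k)$ of Lemma 2, the joint type $Q$ of $(X^k,u^k)$, and the last $l$ source letters. There are only polynomially many types. The logarithm of the number of messages is thus at most
$$k(R+\delta)+O(\log n)+l\log|\mathcal X|\le(1-\varepsilon^2)nR+o(n),$$
which is below $nR$ for large $n$.

*C. The estimator.* From the last $l$ pairs the statistician computes $\tilde\theta$ of Lemma 3. He selects one of the finitely many $\tau$ with $|\tilde\theta-\tau|<\delta_\tau$, and forms
$$\bar g=\frac1k\sum_{t=1}^kg_\tau(u_t,Y_t).$$
If $Q$ is within $\delta$ of $P_{XU}$, his estimate $\hat\theta$ is the point of $B_\tau$ at which $M_Q$ is nearest to $\bar g$. Otherwise it is a fixed point of $A$.

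*D. The error.* By Lemmas 2 and 3, outside an event of probability $o(1/n)$, uniformly in $\theta\in A$, the type $Q$ is within $\delta$ of $P_{XU}$ and $\theta\in B_\tau$. The exceptional event contributes $o(1/n)$ to the error, since $A$ is bounded.

Condition on $X^k$ and on the last $l$ pairs, outside that event. For large $n$ the two blocks are disjoint. So $u^k$, $Q$ and $\tau$ are fixed, while $Y_1,\dots,Y_k$ are independent with densities $f(\cdot|\theta,X_t)$. Hence $\bar g$ has mean exactly $M_Q(\theta)$ and variance at most $V_Q(\theta)/k$.

Now $M_Q(\hat\theta)$ is the projection of $\bar g$ onto the interval $M_Q(B_\tau)$, which contains $M_Q(\theta)$. By the mean value theorem,
$$|\hat\theta-\theta|\min_{B_\tau}M'_Q\le|M_Q(\hat\theta)-M_Q(\theta)|\le|\bar g-M_Q(\theta)|.$$
By (6.1) the conditional mean square error is at most $1/(jk)$. Therefore $\limsup ne_n(R)\le1/(j(1-\varepsilon))$. Let $j\uparrow J(R)$ and $\varepsilon\downarrow0$. □

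REMARKS.

1. Under the assumptions of Theorem 2, the two theorems together give $\lim ne_n(R)=1/J(R)$, with $J$ defined on $A$ by (2.2).
2. The loss $\eta$ in Theorem 5 of AB is absent. Their moment and tail conditions are not needed, nor are their conditions on blocks of arbitrary length.

**7. The inequality can fail for an infinite source and an unbounded interval.** In this section $\Theta=\mathbb R$ replaces $A$ in (2.1) and (2.2). Theorem 2 of AB asserts $\liminf ne_n(R)J_n(R)\ge1$ for arbitrary $\mathcal X$, the infimum in (2.1) being restricted to pairs with positive Fisher information and locally bounded error. Its hypotheses are:

(C2) For each $y$, $f(y|\theta,x)$ is locally absolutely continuous in $\theta$, uniformly in $x$.

(C3) The functions $\theta\mapsto I(\theta;Y|U)$, for finite-valued $U$ generated from one letter $X$, are uniformly equicontinuous.

In deriving their (4.15), they apply (C3) to $(Y^{t-1},s_n(X^n))$. The joint distribution of this variable and $X_t$ depends on $\theta$, so (C3) does not cover it. The gap cannot be closed.

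PROPOSITION 1. *There is a model with infinite $\mathcal X$ and $\Theta=\mathbb R$ that satisfies* (C2) *and* (C3), *and in which, for $R=0.1$, we have $J_n(R)\le0.21$ for all $n$ and $\limsup ne_n(R)\le3$.*

PROOF. Choose a smooth $\chi\ge0$ that equals $1$ on $[-\frac14,\frac14]$, vanishes outside $(-\frac34,\frac34)$ and satisfies $\sum_{k\in\mathbb Z}\chi(\theta-k)^2=1$. Choose a smooth $\alpha$ that vanishes outside the intervals $|\theta-k|\le4^{-k}$, $k\ge1$, and has $\alpha(k)=\pi$ for $k\geq 1$.

Take independent variables $W\sim\mathcal N(0,100)$, $Z\sim\mathcal N(0,1)$, fair signs $\xi$ and $\sigma_k$, $k\in\mathbb Z$, and an integer $\kappa$ with $P_\theta(\kappa=k)=\chi(\theta-k)^2$. Put
$$X=(W,(\sigma_k)_{k\in\mathbb Z}),\qquad Y=(\kappa,\sigma_\kappa,\xi,V),$$
$$V=\theta+W+Z+1_{\{\sigma_\kappa=-1\}}\Delta(\theta,\xi),\qquad \Delta(\theta,\xi)=\int_0^\theta\big(\cos\alpha(r)+\xi\sin\alpha(r)-1\big)\,dr .$$

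*A. The conditions.* The density is Lipschitz in $\theta$, uniformly in $x$, which gives (C2). The score of $(X,Y)$ is $2(\chi'/\chi)(\theta-\kappa)+cZ$, where $c=1$ if $\sigma_\kappa=1$ and $c=\cos\alpha(\theta)+\xi\sin\alpha(\theta)$ otherwise. In either case the average of $c^2$ over $\xi$ is $1$. Hence
$$I(\theta;Y|U)=\sum_k\big[4\chi'(\theta-k)^2+\chi(\theta-k)^2\,i_k(U)\big],$$
where $i_k(U)=E(E[Z|U,\sigma_k,W+Z])^2$ lies in $[1/101,1]$ and does not depend on $\theta$. This gives (C3). It also shows that the Fisher information is positive, even without side information.

*B. The function $J_n$.* Let $U\in\mathcal M_n(R)$. Write $\Sigma$ for all the signs $\sigma_{k,t}$ of the $n$ source letters, and put $D^n=W^n+Z^n$ and $\rho=E[Z^n|U,\Sigma,D^n]\in\mathbb R^n$. At $\theta=k\ge1$ we have $\kappa=k$, and the score is $\sigma_kZ$. So by (3.2) and Jensen's inequality,
$$I(k;Y^n|U)\le E\Big(\sum_t\sigma_{k,t}\rho_t\Big)^2 .$$
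Average over $1\le k\le N$. By the strong law of large numbers and dominated convergence, the right side tends to $E|\rho|^2$ as $N\to\infty$.

A distribution on $\mathbb R^n$ with mean $\mu$ has Kullback–Leibler divergence at least $|\mu|^2/2$ from the standard normal. Consequently
$$\inf_\theta I(\theta;Y^n|U)\le E|\rho|^2\le2I(Z^n\wedge U,\Sigma,D^n)\le2I(Z^n\wedge D^n)+2I(X^n\wedge U).$$
The last step uses $I(Z^n\wedge U|\Sigma,D^n)\le I(X^n,Z^n\wedge U)=I(X^n\wedge U)$. The right side is at most $n\log1.01+2nR\le0.21n$.

*C. An estimator.* The helper sends $n^{-1}\sum_tW_t$ and, for $1\le k\le\sqrt n$, the numbers $2n^{-1}\sum_{t:\sigma_{k,t}=1}W_t$. Each is rounded to the nearest multiple of $1/n$ in $[-n,n]$. This costs $O(\sqrt n\log n)$ nats. The rounding errors are $O(1/n)$ in quadratic mean, and do not affect the asymptotics below.

Condition on $\kappa_1,\dots,\kappa_n$ and let $k$ be their minimum. If all $\kappa_t$ equal $k$ and $1\le k\le\sqrt n$, use
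$$\hat\theta=k+\frac2n\sum_{t:\sigma_{k,t}=1}(V_t-W_t-k).$$
This is unbiased, with variance $(2+(\theta-k)^2)/n\le3/n$. In all other cases use
$$\hat\theta=\frac1n\sum_t\Big(V_t-W_t-1_{\{\sigma_{\kappa_t,t}=-1\}}\Delta(k+\tfrac12,\xi_t)\Big).$$
If the $\kappa_t$ are not all equal, or if $k\le0$, then $\alpha$ vanishes between $\theta$ and $k+\frac12$, and $\Delta(\theta,\cdot)=\Delta(k+\frac12,\cdot)$. If they all equal $k>\sqrt n$, these two values differ by at most $6\cdot4^{-\sqrt n}$. So here $\hat\theta-\theta=n^{-1}\sum_t Z_t+O(4^{-\sqrt n})$.

Altogether the mean square error is at most $(3+o(1))/n$, uniformly in $\theta\in\mathbb R$. □

Since $3\times0.21<1$, the lower bound needs hypotheses other than (C2) and (C3). Theorem 1 provides such hypotheses in the case where achievability is known. We have not decided whether the bound holds for an infinite $\mathcal X$ under (A1), or for a finite $\mathcal X$ under (C2) and (C3) alone.
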